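# Exact Shapley Interactions for Graph Neural Networks from a Single Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Interactions (SIs) explain the prediction of a Graph Neural Network (GNN) by scoring groups of nodes. Their definition involves all $2^n$ maskings of a graph with $n$ nodes. Muschalik et al. (2025) proved that, for a linear readout, it suffices to evaluate the maskings whose unmasked nodes lie in one receptive field. Their proof passes through the Möbius transform. We give a shorter proof that bypasses the transform. One cancellation of terms in pairs expresses every masked prediction through these evaluations, by an inclusion–exclusion formula that goes back to Fishburn (1967). The theorem then follows for all indices and all orders at once. The same cancellation yields the sparsity on which their algorithm GraphSHAP-IQ rests. We also prove that the number of model calls is optimal in the worst case, on every graph topology.

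## 1 Introduction

The Shapley Value (SV) (Shapley, 1953) divides a prediction among the inputs of a model, and SIs (Grabisch and Roubens, 1999; Bordt and von Luxburg, 2023) refine this division to groups of inputs. For a GNN, the inputs are nodes. The object being explained is the game $\nu_g$, where $\nu_g(T)$ is the prediction with all nodes outside $T$ masked. A method that knows nothing about the model has $2^n$ such values to evaluate.

Message passing confines each node $i$ to a receptive field $R_i$. Let $\mathcal I$ be the family of all subsets of receptive fields. The main theorem of Muschalik et al. (2025, Theorem 3.7) states that, for a linear readout, exact Möbius Interactions (MIs) and SIs cost $|\mathcal I|$ model calls. Their proof determines which MIs vanish, computes the remaining ones, and converts them to SIs.

In this work, we recover the game directly. For every set $T$ of nodes,

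$$
\nu_g(T)=\sum_{\emptyset\neq J\subseteq N}(-1)^{|J|+1}\,\nu_g\Big(T\cap\bigcap_{j\in J}R_j\Big),\tag{1}
$$

where $N$ is the set of all nodes. To see why, move all terms to one side. Adding $i$ to $J$ reverses the sign of a term and masks only nodes that $i$ cannot see, so the contributions of node $i$ cancel in pairs. Every argument on the right of (1) belongs to $\mathcal I$. Hence $|\mathcal I|$ calls determine the whole game, and with it every explanation defined from the game.

**Contribution.** This paper provides:

1. A self-contained proof of the complexity theorem in which the $|\mathcal I|$-call guarantee uses no property of MIs or SIs.
2. The sparsity of the MIs (their Proposition 3.6) as a second substitution into the same identity.
3. A precise statement and proof of the claim that $|\mathcal I|$ calls are necessary.

**Related Work.** The theorem, the graph game, the locality of node embeddings and the bounds on $|\mathcal I|$ are due to Muschalik et al. (2025). Formula (1) is the specialization to GNNs of Fishburn's (1967) formula for generalized additive utilities; see Braziunas and Boutilier (2005, Theorem 2). In interpolation theory it appears as the Boolean sum of commuting projectors (Gordon, 1971). We prove it from scratch, but claim neither the formula nor the pairing of terms as new. What we add is the observation that it can replace the Möbius analysis in the complexity theorem.

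Pairing terms of a Möbius sum is familiar from the Hammersley–Clifford theorem (Grimmett, 1973), and Kuo et al. (2010) study such decompositions for general commuting projections. Conitzer and Sandholm (2004) compute SVs of a sum of local games when the summands are given separately. Here only their sum is observed.

For lower bounds, Yang et al. (2026) count the distinct subsets needed for local data valuation, and Uribarri and Matakos (2026) bound the cost of exact SVs and SIs for games of bounded interaction order. Our lower bound uses the same standard argument as the latter, namely that too few queries leave a nonzero game undetected. We supply the GNNs that realize such games.

## 2 Background

Section 2.1 recalls the quantities to be computed, and Section 2.2 the class of networks.

### 2.1 Shapley and Möbius Interactions

A game on $N=\{1,\dots,n\}$ is a function $\nu:\mathcal P(N)\to\mathbb R$.

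**Möbius Interactions (MIs)** are the numbers

$$
m(S):=\sum_{J\subseteq S}(-1)^{|J|}\,\nu(S\setminus J),\qquad S\subseteq N.\tag{2}
$$

**Shapley Interactions (SIs)** of order $k$ assign a score to each set of at most $k$ players, with the SV as the case $k=1$. Several indices are in use, among them $k$-SII (Bordt and von Luxburg, 2023), STII (Sundararajan et al., 2020) and FSII (Tsai et al., 2023). Each is defined from the values of $\nu$, and we need nothing else about them.

### 2.2 Graph Neural Networks

Let $g$ be a graph on $N$ with node features $\mathbf x_1,\dots,\mathbf x_n$. Write $\mathcal N(i)$ for the neighbors of $i$, and let $d_{\max}:=\max_i|\mathcal N(i)|$. For directed graphs, neighbors are in-neighbors. An $\ell$-layer GNN starts from $\mathbf h_i^{(0)}:=\mathbf x_i$ and computes

$$
\mathbf h_i^{(k)}:=\rho^{(k)}\Big(\mathbf h_i^{(k-1)},\ \psi\big(\{\!\{\varphi^{(k)}(\mathbf h_j^{(k-1)}) : j\in\mathcal N(i)\}\!\}\big)\Big),\qquad k=1,\dots,\ell.\tag{3}
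$$

The maps $\rho^{(k)}$ and $\varphi^{(k)}$ are arbitrary, and $\psi$ is any function of multisets. A pooling function $\Psi$ and an output layer $\sigma$ turn the embeddings $\mathbf h_i^{(\ell)}$ into the prediction.

Let $\mathcal N_i^{(k)}$ be the set of nodes that reach $i$ along at most $k$ edges. Thus

$$
\mathcal N_i^{(0)}=\{i\},\qquad \mathcal N_i^{(k)}=\bigcup_{j\in\mathcal N(i)\cup\{i\}}\mathcal N_j^{(k-1)}.\tag{4}
$$

We put

$$
R_i:=\mathcal N_i^{(\ell)},\qquad n_{\max}^{(\ell)}:=\max_{i\in N}|R_i|,\qquad \mathcal I:=\bigcup_{i\in N}\mathcal P(R_i).
$$

## 3 Any-Order Shapley Interactions by Cancellation

Section 3.1 writes the graph game as a sum of local games. Section 3.2 states the cancellation and the complexity theorem, and Section 3.3 turns to GraphSHAP-IQ. Appendix A contains the complete proofs, which use no outside results.

### 3.1 The Graph Game as a Sum of Local Games

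We work in the setting of Muschalik et al. (2025).

**Definition 3.1 (Graph Game).** Fix a baseline vector $\mathbf b$ and an output coordinate of the GNN, which for classification is the logit of the class predicted on the unmasked graph. For $T\subseteq N$, let $\nu_g(T)$ be this output after $\mathbf x_i$ is replaced by $\mathbf b$ for all $i\notin T$. A *model call* is one evaluation of $\nu_g$. The MIs of $\nu_g$ are denoted $m_g$.

**Assumption 3.2 (Linear Readout).** The maps $\Psi$ and $\sigma$ are linear, with bias terms allowed.

This assumption is in force throughout. Information travels one edge per layer, and the readout adds up the nodes, which gives the following.

**Lemma 3.3 (Locality).** *There are games $u_1,\dots,u_n$ with $\nu_g=u_1+\dots+u_n$ such that $u_i(T)$ depends only on $T\cap R_i$.*

### 3.2 Recovering the Graph Game from the Receptive Fields

**Lemma 3.4 (Cancellation).** *Let $(C_j)_{j\in K}$ be a finite family of subsets of $N$ such that every $R_i$ is contained in some $C_j$. Put $C_J:=\bigcap_{j\in J}C_j$, with $C_\emptyset:=N$. Then, for every $T\subseteq N$,*

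$$
\sum_{J\subseteq K}(-1)^{|J|}\,\nu_g(T\cap C_J)=0.
$$

For example, take one layer on the path $1-2-3-4$. Every receptive field lies in $\{1,2,3\}$ or in $\{2,3,4\}$. Omitting braces, the lemma gives

$$
\nu_g(1234)=\nu_g(123)+\nu_g(234)-\nu_g(23).\tag{5}
$$

In general, taking the receptive fields themselves as the sets $C_j$ gives (1).

**Theorem 3.5 (Complexity).** *Let $g$ be a graph and consider $\ell$-layer GNNs with linear readout.*

**(a)** *The $|\mathcal I|$ model calls $\nu_g(T)$, $T\in\mathcal I$, suffice to compute all MIs and all SIs of every order exactly.*

**(b)** *With the last quotient read as $\ell+1$ when $d_{\max}=1$,*

$$
|\mathcal I|\ \le\ \sum_{i\in N}2^{|R_i|}\ \le\ n\cdot2^{n_{\max}^{(\ell)}}\ \le\ n\cdot2^{\frac{d_{\max}^{\ell+1}-1}{d_{\max}-1}}.
$$

**(c)** *Suppose that $\ell\ge1$ and that $\mathbf x_1,\dots,\mathbf x_n,\mathbf b$ are pairwise distinct. Consider a deterministic, possibly adaptive algorithm that accesses the network only through model calls and returns all MIs for every such GNN. On some GNN, it makes at least $|\mathcal I|$ calls.*

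Part (c) places no condition on the edges. The worst-case cost of computing MIs and SIs is therefore exactly $|\mathcal I|$ for every graph topology.

**Meaning of Necessity.** The original proof argues that $\nu_g(S)$ must be evaluated because it occurs in the definition of $m_g(S)$. This does not exclude other choices of calls. In (5), for instance, the call at $23$ can be exchanged for the call at $1234$. Nor can the lower bound hold on every instance: if all features equal $\mathbf b$, the game is constant and one call suffices. Part (c) gives the claim a precise worst-case form.

### 3.3 Consequences for GraphSHAP-IQ

Taking the complements of single nodes as the sets $C_j$ turns the sum in Lemma 3.4 into an MI.

**Corollary 3.6 (Sparsity).** *If $S\notin\mathcal I$, then $m_g(S)=0$.*

GraphSHAP-IQ evaluates $\nu_g$ on $\mathcal I$, applies (2) to each $S\in\mathcal I$, and sets the other MIs to zero. Since $\mathcal I$ is closed under taking subsets, (2) reads only stored values. By Corollary 3.6, the resulting MIs are exact. The proof of Theorem 3.5 does not use this corollary.

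## 4 Comparison with Earlier Proofs

The original argument can be shortened with standard facts. Its binomial computation can be replaced by pairing terms, or by the uniqueness of the Möbius expansion. The result is the shortest earlier route that we know, so we compare with it as well. The table lists the steps leading to Theorem 3.5(a).

| Step | Muschalik et al. (2025) | Shortened Möbius route | This paper |
|---|---|---|---|
| Locality | induction | induction | induction |
| Cancellation | double sum and binomial theorem, then lemmas on constant games and linearity | pairing or uniqueness | pairing |
| Nonzero MIs are computable from the calls | needed | needed | not needed |
| Passage from MIs to SIs | conversion formulas | Möbius inversion | not needed |

In both Möbius routes, the cancellation shows that a coefficient is zero, and further steps must connect the coefficients to the model calls and to the SIs. Here the cancellation already outputs the game in terms of the model calls, so those steps disappear. The locality induction and the counting in part (b) are essentially the original ones.

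## 5 Limitations and Future Work

**Running time.** Like the original theorem, Theorem 3.5 counts model calls. Formula (1) has exponentially many terms as written, so practical computation should still use Corollary 3.6 and GraphSHAP-IQ.

**Low-order indices.** Part (c) concerns the MIs, and a single low-order index can be cheaper. For one layer on the two disjoint edges $12$ and $34$, we have $|\mathcal I|=7$. Yet six calls give the SVs $\phi_i$, since Lemma 3.3 and the two-player Shapley formula yield

$$
\begin{aligned}
\phi_1+\phi_2&=\nu_g(12)-\nu_g(\emptyset), & \phi_1-\phi_2&=\nu_g(13)-\nu_g(23),\\
\phi_3+\phi_4&=\nu_g(34)-\nu_g(\emptyset), & \phi_3-\phi_4&=\nu_g(13)-\nu_g(14).
\end{aligned}
$$

We do not determine the optimal cost of a fixed order on a general graph.

## 6 Conclusion

Under a linear readout, the graph game is a sum of local games, and one cancellation recovers it from the subsets of the receptive fields. This proves the $|\mathcal I|$-call guarantee for all Shapley-type indices without the Möbius transform. The same cancellation gives the sparsity of the MIs, and a dimension count shows that the MIs cannot be obtained with fewer calls in the worst case.

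## A Proofs

### A.1 Proof of Lemma 3.3

Let $\mathbf h_i^{(k)}(T)$ be the state of node $i$ after $k$ layers when the nodes outside $T$ are masked. It depends only on $T\cap\mathcal N_i^{(k)}$. This is clear for $k=0$, and (3) and (4) carry it from $k-1$ to $k$.

By Assumption 3.2, $\nu_g(T)=\beta+\sum_i\langle\mathbf a_i,\mathbf h_i^{(\ell)}(T)\rangle$ with $\beta$ and $\mathbf a_i$ independent of $T$. Take $u_i(T):=\beta/n+\langle\mathbf a_i,\mathbf h_i^{(\ell)}(T)\rangle$. ∎

### A.2 Proof of Lemma 3.4

Fix $i$ and choose $j$ with $R_i\subseteq C_j$. For $J\subseteq K\setminus\{j\}$, the sets $T\cap C_J$ and $T\cap C_{J\cup\{j\}}$ agree inside $R_i$, so $u_i$ takes the same value on both. The terms for $J$ and $J\cup\{j\}$ have opposite signs. Hence $\sum_{J\subseteq K}(-1)^{|J|}u_i(T\cap C_J)=0$. Now sum over $i$. ∎

### A.3 Proof of Theorem 3.5

**(a)** Apply Lemma 3.4 with $K=N$ and $C_j=R_j$. The term $J=\emptyset$ is $\nu_g(T)$, and solving for it gives (1). Each argument on the right of (1) lies in a receptive field, hence in $\mathcal I$. The calls on $\mathcal I$ therefore give every value of $\nu_g$, and all MIs and SIs can be computed from their definitions.

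**(b)** The family $\mathcal I$ is a union of $n$ power sets of sizes $2^{|R_i|}$, which gives the first two inequalities. At most $d_{\max}^k$ nodes lie at distance $k$ from $i$. Thus $|R_i|\le1+d_{\max}+\dots+d_{\max}^\ell$, which gives the third.

**(c)** We construct a family of GNNs with one free parameter for each member of $\mathcal I$.

The first layer begins by recoding each $\mathbf x_j$ as the $j$-th unit vector of $\mathbb R^n$, and $\mathbf b$ as zero. This is possible because these vectors are distinct. Every layer takes the coordinatewise maximum over a node and its neighbors. By (4), after $\ell$ layers node $i$ holds the indicator vector $\mathbf z$ of $T\cap R_i$. The last layer ends by mapping $\mathbf z$ to $(\prod_{j\in S}z_j)_{S\in\mathcal I}$. All of this has the form (3).

Coordinate $S$ of the embedding of node $i$ is now $1$ if $S\subseteq T\cap R_i$, and $0$ otherwise. Sum pooling and an output layer with weights $w\in\mathbb R^{\mathcal I}$ give the game

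$$
\nu_w(T)=\sum_{S\in\mathcal I,\ S\subseteq T}c_S\,w_S,\qquad c_S:=|\{i:S\subseteq R_i\}|\ge1.
$$

(For classification, use the two logits $\nu_w$ and $\nu_w-1$.)

Suppose the algorithm makes fewer than $|\mathcal I|$ calls when $w=0$. Requiring $\nu_w$ to vanish at those calls imposes fewer than $|\mathcal I|$ homogeneous linear equations, so some $w\ne0$ satisfies them all. On this network the algorithm receives the same answers, makes the same calls and returns the same output, namely that all MIs are zero.

Choose $S$ minimal under inclusion with $w_S\neq0$. Then $\nu_w$ vanishes on all proper subsets of $S$, so by (2) its MI at $S$ equals $\nu_w(S)=c_Sw_S\ne0$. The output is wrong, a contradiction. ∎

### A.4 Proof of Corollary 3.6

Since $S\notin\mathcal I$, every $R_i$ omits some $j\in S$. Lemma 3.4 therefore applies with $K=T=S$ and $C_j=N\setminus\{j\}$. Here $T\cap C_J=S\setminus J$, so the vanishing sum is $m_g(S)$ by (2). ∎
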